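# How Much Price Variation Does It Take to Learn Customer Segments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Problem definition:* Chen et al. (2022) show that Gaussian valuations for $I$ products are identified from separate selling with two prices per product, $I+1$ price menus, and one product on promotion at a time. We ask what these requirements become for a mixture of at most $K$ Gaussian segments with unrestricted covariance matrices. We keep their setting: products are sold separately, no-purchases are observed, and every population in the model must be identified. *Methodology/results:* Every product needs at least $4K-2$ prices, wherever they are placed. For $K\ge5$ this number is exactly right for every $I$; for $K=2,3,4$ it is within two of the optimum. The least number of menus lies between $4K-2$ and $13K$, whatever the number of products. One-at-a-time promotions fail with two segments and two products, even if every possible price is tried. The number of products that must be promoted together is of order $\min\{I,\log 2K\}$, and we determine exactly when a storewide promotion is unavoidable. *Managerial implications:* A larger catalog does not force a firm to use more than $13K$ menus, but guaranteed identification of a segmented market requires moving several prices at once.

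## 1. Introduction

Retailers often promote one item while holding other prices fixed. The resulting data then inform decisions, such as bundle pricing, that depend on the joint distribution of valuations. It matters whether such a promotion calendar can reveal that distribution.

Chen et al. (2022, Proposition 1) show that it can when valuations are multivariate Gaussian. A regular menu and $I$ menus that each change one price identify the mean and the covariance matrix. The same paper extends its estimation algorithm to Gaussian mixtures, which give the best out-of-sample likelihood on its retail data. It gives no identification result for that extension.

We study how far the proposition extends to $K$ segments. Counting parameters does not give the answer. The marginal distribution of one product has $3K-1$ parameters, but for $K\ge2$ that many prices are never enough. The joint distribution has about $KI^2/2$ parameters, but the required number of menus is bounded independently of $I$.

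There are three results, all for separate selling.

- **Prices.** For any $4K-3$ prices of a product, we construct two different $K$-segment populations that these prices cannot distinguish. For $K\ge5$, almost every choice of $4K-2$ prices per product, suitably combined into menus, identifies the joint distribution.
- **Menus.** Almost every list of $13K$ menus identifies all $K$-segment populations, for any number of products. The order in $K$ is optimal.
- **Simultaneous promotions.** The number of products that must be promoted together lies between $\min\{I,2\lfloor\log_3 2K\rfloor\}$ and $\min\{I,2\lfloor\log_2 2K\rfloor\}$. Promoting all $I$ products at once is necessary exactly when $2K\ge3^{I/2}$ for even $I$, and when $K\ge3^{(I-1)/2}$ for odd $I$.

The lower bounds are worst-case statements. They do not say that a typical population is unidentified.

## 2. Literature Review

Apart from Chen et al. (2022), the closest work on bundle data is Ma and Simchi-Levi (2022), who use a bundle discount to recover demand curves under independent valuations. In the literature on coarse data, Kalavasis et al. (2026) characterize the convex partitions that identify the mean of one Gaussian with known covariance.

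Our work also relates to the identifiability of mixtures. Kalai et al. (2010) bound the number of zeros of a combination of univariate Gaussian densities. Antonazzo et al. (2023) show that $4K-2$ cut points identify a binned univariate mixture, and extend this to diagonal covariances on a full grid. Sufficiency for a single product is therefore known. We add necessity for every placement of the cut points, and sufficiency of generic grids for unrestricted covariances when $K\ge5$. We are not aware of earlier proofs of either statement.

Several of our tools are borrowed. The dimension argument for generic experiments follows Sontag (2002). Applied directly, it calls for order $KI^2$ menus, and our reduction removes the dependence on $I$. Halving arguments and parity constructions are familiar from discrete mixtures, where marginals of logarithmic order determine the distribution (Wigderson and Yehudayoff 2016, Chen and Moitra 2019). Our setting differs because an unpromoted product still reveals a purchase decision, and this leads to the base 3 in our threshold. Lemma A.4 adapts Liouville's classical argument that the normal distribution function is not elementary.

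## 3. Segmented Markets and Price Designs

Write $[I]=\{1,\dots,I\}$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. A *$K$-segment population* is a mixture of at most $K$ Gaussian distributions on $\mathbb R^I$ with positive definite covariance matrices. A *menu* is a vector $p\in\mathbb R^I$ of separate-selling prices. A customer with valuations $v$ buys the basket $\{i:v_i\ge p_i\}$.

A *design* is a finite or infinite set of menus. For each menu in the design, the firm learns the probabilities of all baskets, including the empty one.

**Definition 1 (Identifiability).** A design *identifies $K$ segments* if any two $K$-segment populations with the same basket probabilities under all its menus are equal.

A design has *width at most $r$* if every menu differs from one fixed vector of regular prices in at most $r$ coordinates. Among designs that identify $K$ segments, let

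- $\mathsf P(K,I)$ be the least $m$ such that no product takes more than $m$ prices;
- $\mathsf M(K,I)$ be the least number of menus;
- $\mathsf W(K,I)$ be the least width.

The three minima are taken separately. Chen et al. (2022) give $\mathsf P(1,I)=2$, $\mathsf M(1,I)\le I+1$ and $\mathsf W(1,I)=1$.

We work with differences of populations. A *combination* is a signed measure $\nu=\sum_{k=1}^L c_k\gamma_k$, where the *terms* $\gamma_k$ are distinct nondegenerate Gaussians and every $c_k\ne0$. Its distribution function $F_\nu$ is real analytic. We write $\nu_B$ for its marginal on a set $B$ of coordinates, with $\nu_\emptyset$ its total mass. Two published facts are used.

**Fact 1** (Yakowitz and Spragins 1968). Distinct Gaussian distributions on $\mathbb R^n$ are linearly independent.

**Fact 2** (Kalai et al. 2010). A nonzero linear combination of $L$ univariate Gaussian densities with distinct variances has at most $2L-2$ zeros.

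By Fact 1, identifying a population also identifies its segments and their weights. Sign changes survive small perturbations of the variances, so Fact 2 bounds the number of sign changes by $2L-2$ even when variances coincide.

## 4. Theoretical Properties

We state each result and outline its proof. Complete proofs are in the appendix. "Almost every" refers to Lebesgue measure, so the prices may be drawn from any open range the firm finds acceptable.

### 4.1. Prices per Product

Put
$$m_K=\max\{4K-2,\ \lfloor 7K/2\rfloor+1\},\qquad r_K=2\lfloor\log_2 2K\rfloor .$$
Then $m_K=4K-2$ for $K\ge5$, and $(m_2,m_3,m_4)=(8,11,15)$.

**Theorem 1 (Prices).**

(a) *A design in which some product takes at most $4K-3$ prices does not identify $K$ segments.*

(b) *Let $K\ge2$ and fix any regular prices. For almost every choice of $m_K-1$ promotion prices per product, the menus that put at most $r_K$ products at one of their promotion prices identify $K$ segments.*

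*Hence $\mathsf P(K,I)=4K-2$ for all $I$ when $K\ge5$, and $4K-2\le\mathsf P(K,I)\le4K$ when $K=2,3,4$.*

For part (a), the prices cut the line into $4K-2$ intervals, and we need a combination with zero mass on each. Two wide Gaussians of opposite signs balance two intervals. Each of the other $2K-2$ Gaussians is narrow, straddles one price, and balances two more.

Part (b) rests on the following notion. A combination on $\mathbb R^n$ is *pure* if it is nonzero and $\nu_B=0$ for every $B\subsetneq[n]$. When two populations differ, their difference is pure on a minimal set of products where they differ. Purity forces the terms to share most of their parameters, so pure combinations with at most $2K$ terms have only $O(K)$ degrees of freedom in any dimension. Vanishing on a generic price grid imposes more conditions than that.

### 4.2. Number of Menus

The same parameter sharing bounds the number of menus.

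**Theorem 2 (Menus).** *For all $K$ and $I$, almost every list of $13K$ menus identifies $K$ segments. Hence*
$$4K-2\le\mathsf M(K,I)\le13K .$$

### 4.3. Simultaneous Promotions

A textbook pair of distributions shows that one-at-a-time promotions stop working at two segments. We measure valuations relative to regular prices. Let $G_\rho$ be the standard bivariate normal distribution with correlation $\rho$.

**Example 1.** Let $0<\rho<1$ and compare $G_0$ with $\frac12G_\rho+\frac12G_{-\rho}$. Both densities are even in each coordinate and have standard normal marginals. In both populations, a product at its regular price is therefore bought with probability $1/2$, independently of the valuation for the other product. No promotion of a single product, of any size, distinguishes them.

The difference matters for bundling. If only the bundle is offered, at $s>0$ above the sum of the regular prices, the two demands are
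$$\Phi\Big(\frac{-s}{\sqrt2}\Big)\quad\text{and}\quad \frac12\Phi\Big(\frac{-s}{\sqrt{2+2\rho}}\Big)+\frac12\Phi\Big(\frac{-s}{\sqrt{2-2\rho}}\Big).$$
As $\rho\uparrow1$ and then $s\downarrow0$, they tend to $1/2$ and $1/4$.

Define $T_{2j}=3^j$ and $T_{2j+1}=2\cdot3^j$ for $j\ge0$.

**Theorem 3 (Simultaneous promotions).**

(a) *Let $1\le n\le I$ and $T_n\le2K$. For any regular prices, there are two different $K$-segment populations with the same basket probabilities under every menu that leaves at least one of products $1,\dots,n$ at its regular price.*

(b) *$\mathsf W(K,I)=I$ if and only if $T_I\le2K$.*

(c) *For all $K$ and $I$,*
$$\min\{I,2\lfloor\log_3 2K\rfloor\}\le\mathsf W(K,I)\le\min\{I,2\lfloor\log_2 2K\rfloor\}.$$

For $I=2,3,4,5,6$, a storewide promotion thus becomes necessary at exactly $K=2,3,5,9,14$ segments.

Part (a) takes products of the signed difference in Example 1, which hides two products using three Gaussians. Part (b) shows that no construction on the same products uses fewer Gaussians. Its key step is that a smaller construction would have to be invariant under reflections about the regular prices, and this symmetry forces too many terms.

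**Remark 1.** Changing the regular prices does not remove the need for width of order $\log K$. Consider the uniform mixture of the $3^n$ product distributions with factors $\mathcal N(-1,1)$, $\mathcal N(0,1)$ or $\mathcal N(1,1)$. Whatever the regular price of product $i$, some nonzero vector $c^i\in\mathbb R^3$ combines these three factors into a measure with zero mass on both sides of that price. Adding a small multiple of $c^1\otimes\dots\otimes c^n$ to the weights changes the population. It changes no basket probability unless all $n$ prices move.

## 5. Conclusion

The two-price condition of Chen et al. (2022) is the case $K=1$ of a lower bound of $4K-2$ prices, which is attained for every number of products once $K\ge5$. A number of menus linear in $K$ suffices regardless of catalog size. The one-at-a-time structure of their design does not extend beyond a single segment.

Three gaps remain: the exact value of $\mathsf P$ for $K=2,3,4$ with several products, the constant in $\mathsf M$, and the constant in $\mathsf W$ when $I$ is large. Our results concern identification only and give no sample sizes. The lower bounds do not cover menus with bundle discounts.

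## Appendix A. Proofs

### A.1. The Lower Bound on Prices

*Proof of Theorem 1(a).* It suffices to treat one product, since the others can be given the same independent Gaussian valuations in both populations. Adding prices if needed, let the prices be $t_1<\dots<t_{4K-3}$. They cut the line into intervals $J_1,\dots,J_{4K-2}$, with $t_l$ between $J_l$ and $J_{l+1}$.

**Step 1: two wide Gaussians.** Let
$$h(v)=\varphi(v)\big(e^{\alpha+\beta v+\varepsilon v^2}-1\big).$$
At $\alpha=\beta=\varepsilon=0$, the Jacobian of $\big(\int_{J_1}h,\int_{J_{2K}}h\big)$ in $(\alpha,\beta)$ has rows $\big(\int_J\varphi,\int_Jv\varphi\big)$. It is nonsingular because the conditional means on two disjoint intervals differ. By the implicit function theorem, we can fix $\varepsilon\in(0,1/2)$ and $(\alpha_0,\beta_0)$ at which both integrals vanish and the Jacobian is still nonsingular.

The convex quadratic $\alpha_0+\beta_0v+\varepsilon v^2$ then has one root inside $J_1$ and one inside $J_{2K}$. So $h$ is negative on the first block $J_2,\dots,J_{2K-1}$ and positive on the second block $J_{2K+1},\dots,J_{4K-2}$. Split each block into $K-1$ pairs of adjacent intervals.

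**Step 2: narrow Gaussians.** For each pair $(J_l,J_{l+1})$, numbers $x_l,x_{l+1}>0$, and $s>0$, define
$$g_l^s=(x_l+x_{l+1})\,\mathcal N\Big(t_l+s\,\Phi^{-1}\Big(\frac{x_{l+1}}{x_l+x_{l+1}}\Big),\,s^2\Big).$$
This measure has mass $x_l$ below $t_l$ and $x_{l+1}$ above it. As $s\downarrow0$, its mass outside $J_l\cup J_{l+1}$ tends to zero, locally uniformly in $x$. Set
$$\nu_s=h(v)\,dv+\sum_{\text{first block}}g_l^s-\sum_{\text{second block}}g_l^s .$$

**Step 3: exact cancellation.** Let $\Psi_s$ map the $4K-2$ variables $(\alpha,\beta,x)$ to the $4K-2$ masses $\nu_s(J_l)$. It is continuous and converges locally uniformly to a map $\Psi_0$. The components of $\Psi_0$ are $\int_{J_l}h$ for $l\in\{1,2K\}$, $\int_{J_l}h+x_l$ on the first block, and $\int_{J_l}h-x_l$ on the second.

The map $\Psi_0$ vanishes at $(\alpha_0,\beta_0)$ with $x_l=|\int_{J_l}h|>0$. Its Jacobian there is block triangular and nonsingular, so its Brouwer degree on a small ball around this point is $\pm1$. Hence $\Psi_s$ has a zero in the ball for all small $s<1$.

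At this zero, $\nu_s$ has $K$ positive and $K$ negative summands, and zero mass on every $J_l$. It is nonzero by Fact 1, since exactly one summand has variance 1. The positive summands and the negative summands have equal total mass. Normalizing them gives the two populations. ∎

### A.2. Pure Combinations

For $B\subseteq[n]$, group the terms of a combination into *$B$-classes* according to their marginals on $B$. By Fact 1, $\nu_B=0$ if and only if the coefficients sum to zero in every $B$-class.

**Lemma A.1.** *In a pure combination on $\mathbb R^n$, every $B$-class has at least $2^{\lceil(n-|B|)/2\rceil}$ terms. In particular, a pure combination with at most $2K$ terms has $n\le r_K$.*

*Proof.* Use downward induction on $|B|$. The case $B=[n]$ is trivial. Otherwise the coefficients in the class sum to zero, so it contains two distinct Gaussians. They differ in a mean, a variance or a covariance. Adding the one or two coordinates involved to $B$ gives a set $B'$ with $|B|<|B'|\le|B|+2$. The class splits into at least two $B'$-classes, and the bound follows. The last claim is the case $B=\emptyset$. ∎

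**Lemma A.2.** *Let $d_2=7$, $d_3=10$, and $d_n=25/2$ for $n\ge4$. For $n\ge2$, every pure combination on $\mathbb R^n$ with at most $2K$ terms is a scalar multiple of a member of one of finitely many smooth families, each with fewer than $d_nK$ real parameters.*

*Proof.* Fix the number $L\le2K$ of terms and their partitions into $B$-classes for all $B$. There are finitely many choices. Let $a_B$ be the number of $B$-classes.

The Gaussians are specified by a mean and a variance for each $\{i\}$-class, and a covariance for each $\{i,j\}$-class. Positive definiteness is an open condition on these parameters. The coefficients lie in the linear space, of dimension $w$ say, on which the class sums vanish for all proper $B$. After scaling so that $c_1=1$, the number $D$ of parameters satisfies
$$D+1=2\sum_i a_{\{i\}}+\sum_{i<j}a_{\{i,j\}}+w .$$

We bound each $a_B$ by Lemma A.1.

- For $n=2$, we have $a_{\{i\}}\le L/2$, $a_{\{1,2\}}=L$ and $w\le L-a_{\{1\}}$. Thus $D+1\le7L/2$.
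- For $n=3$, we have $a_{\{i\}},a_{\{i,j\}}\le L/2$ and $w\le L-a_{\{1,2\}}$. Thus $D+1\le5L$.
- For $n\ge4$, use $w\le L$. Then $(D+1)/L$ is at most $1+n(n+1)2^{-n/2}$ for even $n$, and at most $1+n(n+3)2^{-(n+1)/2}$ for odd $n$. The even values are $6,\ 25/4,\ 11/2,\dots$ and decrease from $n=6$ on. The odd values decrease from $6$. Thus $D+1\le25L/4$. ∎

**Lemma A.3.** *Let $\Omega\subseteq\mathbb R^D$ be open and $H:\Omega\times\mathbb R^P\to\mathbb R^e$ be smooth, with $e>D$. The set of $p$ for which some $\omega$ satisfies $H(\omega,p)=0$ and $\operatorname{rank}\partial_pH(\omega,p)=e$ has measure zero.*

*Proof.* Such pairs $(\omega,p)$ form a manifold of dimension $D+P-e<P$. Its projection to $\mathbb R^P$ is null. ∎

### A.3. The Upper Bounds

We begin with two observations.

**Reduction.** Suppose two different $K$-segment populations agree on a design, and let $\nu$ be their difference. Take a minimal $B$ with $\nu_B\ne0$. Then $B\ne\emptyset$, and $\nu_B$ is pure with at most $2K$ terms. The probability of buying nothing from $B$ is a sum of basket probabilities. Hence $F_{\nu_B}(p_B)=0$ for every menu $p$ in the design.

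**One coordinate.** Let $\nu$ be pure on $\mathbb R$ with at most $2K$ terms. Any $z$ zeros of $F_\nu$ cut the line into $z+1$ intervals of zero mass, and the density changes sign inside each. By Fact 2, $z+1\le4K-2$. Thus
$$F_\nu\text{ has at most }4K-3\text{ zeros.}\tag{A.1}$$

*Proof of Theorem 2.* The lower bound follows from Theorem 1(a). For the upper bound, fix $B$ and let $n=|B|$. By the reduction, it suffices to show the following for almost all $p^1,\dots,p^{13K}\in\mathbb R^n$: no pure combination with at most $2K$ terms has a distribution function vanishing at all these points. For $n=1$ this follows from (A.1).

For $n\ge2$, write the distribution function of such a combination as $F(\omega,\cdot)$, in one of the families of Lemma A.2. It is analytic, is not identically zero, and vanishes at each $p^l$. So there are multi-indices $\alpha_l$ with
$$\partial_p^{\alpha_l}F(\omega,p^l)=0,\qquad\nabla_p\partial_p^{\alpha_l}F(\omega,p^l)\ne0 .$$
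The $13K$ equations on the left involve disjoint sets of prices. Their Jacobian in the prices therefore has rank $13K>d_nK$. Apply Lemma A.3 and take the countable union over families and multi-indices. ∎

*Proof of Theorem 1(b).* Let $m=m_K$, and give product $i$ the prices $\Gamma_i=\{p_{i1},\dots,p_{im}\}$. We prove by induction on $n=|B|$ that the following holds for almost every choice of these prices:

> $(\ast)$ No pure combination on $\mathbb R^B$ with at most $2K$ terms has a distribution function vanishing on the grid $\prod_{i\in B}\Gamma_i$.

The case $n=1$ is (A.1). Let $n\ge2$ and relabel so that $B=[n]$. Exclude the null set on which $(\ast)$ fails for a smaller set of products. Suppose $\nu$ violates $(\ast)$, and write its distribution function as $F(\omega,\cdot)$ using Lemma A.2.

**Step 1: a nonvanishing line in each direction.** We claim that for each $i$ there is a point $w^i\in\prod_{j\ne i}\Gamma_j$ such that $t\mapsto F(\omega;t,w^i)$ is not identically zero, where $t$ is the $i$th coordinate.

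Suppose not. Fixing $v_i=t$ in the density of $\nu$ gives a combination $\nu^t$ on $n-1$ coordinates with at most $2K$ terms. Its proper marginals vanish because $\nu$ is pure. Its distribution function is $\partial_iF(\omega;t,\cdot)$, which vanishes on the smaller grid. By induction $\nu^t=0$ for every $t$, so $\nu=0$, a contradiction.

**Step 2: independent equations.** The analytic function $t\mapsto F(\omega;t,w^i)$ vanishes at each $p_{il}$ to a finite order $o_{il}\ge1$. Hence
$$H_{il}:=\partial_i^{\,o_{il}-1}F(\omega;p_{il},w^i)=0,\qquad \partial H_{il}/\partial p_{il}\ne0 .$$
We regard $H_{il}$ as a function of $\omega$ and all prices, holding fixed the indices that select $w^i$.

Let $u=\min\{n,4\}$. Keep the pairs $(i,l)$ with $i\le u$ for which $p_{il}$ is not selected by any of $w^1,\dots,w^{i-1}$. At most $i-1$ pairs are lost for product $i$, so the number $e$ of kept pairs is at least $um-\binom u2$.

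Among the kept prices, $H_{il}$ depends only on $p_{il}$ and on prices of products before $i$. The Jacobian of the kept equations in the kept prices is therefore triangular with nonzero diagonal, and has rank $e$.

**Step 3: counting.** For $n=2$, $n=3$ and $n\ge4$, respectively, $e$ is at least
$$2m-1\ge7K,\qquad 3m-3\ge10K,\qquad 4m-6\ge25K/2 .$$
For $K\ge3$ these inequalities follow from $2m\ge7K+1$. For $K=2$ they hold because $m=8$. So $e$ exceeds the number of parameters in $\omega$. Lemma A.3, with a countable union over families, indices and orders, proves $(\ast)$.

Property $(\ast)$ is unchanged when any $\Gamma_i$ is translated. By Fubini's theorem, it therefore holds for every prescribed vector of regular prices $(p_{i1})_i$ and almost every choice of the others.

Finally, the set $B$ in the reduction has $|B|\le r_K$ by Lemma A.1. Every point of its grid is thus the restriction of a menu in the design, and $(\ast)$ gives identification. ∎

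### A.4. Simultaneous Promotions

Translate the regular prices to zero. Call a combination on $\mathbb R^n$ *hidden* if, for every $i$ and every value of $v_{-i}$, its density integrates to zero over each of the half-lines $v_i<0$ and $v_i>0$.

**Lemma A.4.** *Let $f_1,\dots,f_A$ be distinct Gaussian densities on $\mathbb R^d$. Let $\ell_b$ be finitely many nonconstant affine functions, no two equal or opposite. If*
$$\sum_a f_a\Big(\alpha_a+\sum_b\beta_{ab}\Phi(\ell_b)\Big)\equiv0,$$
*then all $\alpha_a$ and $\beta_{ab}$ are zero.*

*Proof.* Restrict to a generic line with coordinate $t$. On it the ratios $f_a/f_{a'}$, $a\ne a'$, are nonconstant, and the $\ell_b$ still satisfy the hypothesis.

Let $\mathcal E$ consist of the finite sums $\sum_qR_qe^q$, where $R_q$ is rational and $q$ is a real polynomial of degree at most two with $q(0)=0$. This set is closed under products and differentiation. The coefficients $R_q$ are unique, as one sees by comparing growth as $t\to\infty$.

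Let $g_a=\alpha_a+\sum_b\beta_{ab}\Phi(\ell_b)$, so that $g_a'\in\mathcal E$. We have a relation $\sum_aR_af_ag_a\in\mathcal E$ with nonzero rational $R_a$, namely $R_a=1$. Divide by $R_Af_A$, differentiate, and multiply by $f_A$. This gives a relation of the same form without $g_A$. Its coefficients are nonzero because $R_af_a/(R_Af_A)$ is nonconstant for $a\ne A$. Repeating, we obtain $g_1\in\mathcal E$.

Write $g_1=\sum_qR_qe^q$ and differentiate. Each $\varphi(\ell_b)$ is a positive multiple of some $e^{q_b}$. The $q_b$ have degree two, and they are distinct because $q_b$ determines $\pm\ell_b$. Comparing coefficients shows that $R=R_{q_b}$ satisfies
$$R'+q_b'R=\kappa_b\beta_{1b}$$
for a constant $\kappa_b\ne0$. If $R$ has a complex pole, so does the left side. If $R$ is a nonzero polynomial, the left side has positive degree. Hence $R=0$ and $\beta_{1b}=0$. The same holds for every $a$, and Fact 1 then gives $\alpha_a=0$. ∎

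**Lemma A.5.** *A nonzero hidden combination on $\mathbb R^n$ has at least $T_n$ terms.*

*Proof.* Let $\nu=\sum_{k=1}^Lc_k\gamma_k$. Its total mass is zero, so $L\ge2$, which settles $n=1$. Let $n\ge2$ and use induction. Note that $T_n\le2T_{n-1}$ and $T_n=3T_{n-2}$.

**Step 1: classes are large.** Fix $i$. Under $\gamma_k$ we can write
$$v_i=s_k\big(\ell_k(v_{-i})+Z\big),$$
where $s_k>0$, $\ell_k$ is affine, and $Z$ is standard normal and independent of $v_{-i}$. Let $f_k$ be the density of $v_{-i}$. The half-line conditions for coordinate $i$ say that
$$\sum_kc_kf_k=0,\qquad\sum_kc_kf_k\Phi(\ell_k)=0 .$$
By Lemma A.4 and $\Phi(-\ell)=1-\Phi(\ell)$, both identities hold within each $([n]\setminus\{i\})$-class. Moreover, within such a class and for each nonconstant $\ell$,
$$\sum_{k:\,\ell_k=\ell}c_k=\sum_{k:\,\ell_k=-\ell}c_k.\tag{A.2}$$

Let $B$ be nonempty and proper. For $i\notin B$, a $B$-class is a union of $([n]\setminus\{i\})$-classes. The part of $\nu$ in a $B$-class therefore satisfies the half-line conditions for every $i\notin B$, and it is nonzero by Fact 1. Fixing $v_B$ at a suitable value in its density gives a nonzero hidden combination on $n-|B|$ coordinates. By induction,
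$$\text{every $B$-class has at least $T_{n-|B|}$ terms.}\tag{A.3}$$
This also holds for $B=[n]$, since $T_0=1$.

If some $i$ has at least two $\{i\}$-classes, or some pair has at least three $\{i,j\}$-classes, then (A.3) gives $L\ge T_n$. We may therefore assume that all terms have the same means and variances, and that each covariance takes at most two values.

**Step 2: reflection symmetry.** Suppose $v_i$ is correlated with another coordinate under $\gamma_k$, so that $\ell_k$ is nonconstant. A term $\gamma_{k'}$ in the same $([n]\setminus\{i\})$-class with $\ell_{k'}=\pm\ell_k$ is the image of $\gamma_k$ under $v_i\mapsto\pm(s_{k'}/s_k)v_i$. Equal variances force $s_{k'}=s_k$. By (A.2), the reflection of $\gamma_k$ in coordinate $i$ is then also a term, with the same coefficient.

So every nonzero value of a covariance occurs together with its negative. As there are at most two values, each covariance is either zero in all terms or nonzero in all terms. The terms thus share one graph of nonzero covariances. This graph has an edge, because there are at least two distinct terms.

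Let $B$ be a connected component with $b\ge2$ vertices. Then $\nu$ is invariant under all sign changes of the coordinates in $B$.

**Step 3: orbits.** These sign changes permute the $B$-marginals of the terms. Since $B$ is connected, only the identity and the change of all signs preserve a covariance matrix on $B$. Each orbit therefore has at least $2^{b-1}$ elements. If there are at least two orbits, (A.3) gives $L\ge2^bT_{n-b}\ge T_n$.

Suppose there is only one orbit, and let $\lambda$ be the average of its elements. Every term is the product of its marginals on $B$ and on $[n]\setminus B$. Averaging over sign changes gives $\nu=\lambda\otimes\nu_{[n]\setminus B}$. But all proper marginals of a hidden combination vanish, so $\nu=0$, a contradiction. ∎

*Proof of Theorem 3.* (a) For $0<\rho<1$, the combinations
$$\tau_1=\mathcal N(0,1)-\mathcal N(0,4),\qquad\tau_2=G_\rho+G_{-\rho}-2G_0$$
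are hidden, because their densities are even and integrate to zero in each coordinate.

For $n=2j$, take $\nu=\tau_2^{\otimes j}$. It has $(3^j+1)/2$ positive and $(3^j-1)/2$ negative terms. For $n=2j+1$, take $\nu=\tau_2^{\otimes j}\otimes\tau_1$, which has $3^j$ terms of each sign. In both cases $\nu$ is nonzero and hidden, and $T_n\le2K$ implies that it has at most $K$ terms of each sign.

Multiply by a standard Gaussian on the other $I-n$ products, and normalize the positive and the negative terms to obtain two populations. Every basket region is a product of half-lines. If $p_i=0$ for some $i\le n$, integrating over $v_i$ first shows that both populations give this region the same probability.

(b) If $T_I\le2K$, part (a) gives $\mathsf W(K,I)=I$. If $T_I>2K$, consider the design of all menus with at least one zero coordinate, which has width $I-1$. Let $\nu$ be the difference of two $K$-segment populations that agree on it. For every $i$ and $p_{-i}$,
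$$\nu(v_i<0,\ v_{-i}<p_{-i})=\nu(v_i\ge0,\ v_{-i}<p_{-i})=0 .$$
Differentiating in $p_{-i}$ shows that $\nu$ is hidden. It has at most $2K<T_I$ terms, so $\nu=0$ by Lemma A.5.

(c) The lower bound is part (a) with $n=\min\{I,2\lfloor\log_3 2K\rfloor\}$, and is trivial if $n=0$. For the upper bound, use all menus with at most $r_K$ nonzero coordinates. If two different populations agreed on them, the reduction in Section A.3 and Lemma A.1 would give a pure combination whose distribution function vanishes identically. This is impossible. ∎
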